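\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\XX}{\mathcal{X}}

\begin{document}
\title{Phase retrieval and the inverse source problem for the biharmonic equation without auxiliary sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an outgoing biharmonic wave $u$ in the plane, and of its source, from phaseless data when no reference wave is available. At a single frequency, we list all pairs of waves whose moduli agree on an open set: $u$ is determined up to a constant phase unless it is purely evanescent or a pure multipole. Away from these exceptions and under an a priori bound, the retrieval is Lipschitz stable from $|u|$ and $|\Delta u|$ on two suitable concentric circles, supplemented by $|u|$ at finitely many points. With one circle this estimate always fails. Finally, for multi-frequency data on one circle, we find all complex sources that share the data of a given source $S$ with nonzero mean. The source is determined up to a constant phase if and only if it is not of the form $(\Delta^2-\lambda)f$ with $\lambda$ nonreal and $f$ compactly supported.
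\end{abstract}

\textbf{Keywords:} Biharmonic equation, inverse source problem, phaseless data, phase retrieval, Lipschitz stability, nonradiating source

\section{Introduction}

Identifying a source from the field it radiates is a basic task in antenna diagnostics, in medical imaging and in the analysis of vibrating plates. When the complex field is measured, the problem is linear and well understood. The Fourier method \cite{IP15} computes the Fourier coefficients of an acoustic source directly from multi-frequency data. For the biharmonic equation, which governs flexural waves in thin plates, we refer to \cite{CGYZ} for this method, to \cite{LYZ} for stability, and to \cite{LW} for nonradiating sources.

Often only the modulus of the field is recorded, and the usual remedy is to superpose a known wave. Reference point sources were used for acoustic sources in \cite{JLZ, IP18}. Chang, Guo and Zhao \cite{CGZ}, whose paper is our starting point, carried this technique over to the biharmonic equation. With at least twenty auxiliary sources per frequency, they recover $u$ and $\Delta u$ on a circle in a Lipschitz stable way. In the holographic uniqueness theorems of \cite{NN, Novikov}, and in their biharmonic counterpart due to Cheng and Xu \cite{CX}, the reference is a plane wave. All these arguments extract from the intensity a term that is linear in the unknown field. They therefore need a reference that is coherent with the source, which a passive observer does not have.

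Much less is known without a reference. Measuring the intensity on two surfaces is an established practice in antenna testing, and uniqueness conditions for it were studied in \cite{ILP94, ILP95}. For holomorphic functions, uniqueness from two circles is proved in \cite{CP}, and stability from the modulus on planar domains in \cite{ADGY}. Jaming and P\'erez-Esteva \cite{JP} studied interior solutions of the Helmholtz equation. Their conclusion in the plane, uniqueness up to a constant phase and conjugation, is not available to us, since it fails for the waves $H_n^{(1)}(kr)\ee^{\pm\ii n\theta}$. Such opposite vortices are a known obstruction, which also occurs for Schr\"odinger evolutions \cite{PRT}. To our knowledge, neither a complete list of the ambiguities nor a reference-free Lipschitz estimate was available for outgoing waves, even for the Helmholtz equation.

In this work we show that the auxiliary sources can be removed. We follow the two stages of \cite{CGZ}. The first stage is phase retrieval at one frequency. Theorem \ref{thm:unique} states that $|u|$ on any open set determines $u$ up to a constant phase, with exactly two exceptions: a purely evanescent wave can be conjugated, and so can the angular factor of a pure multipole. Theorem \ref{thm:stability} gives a Lipschitz estimate for every other wave, in which a second measurement circle and finitely many extra sensors take the place of the auxiliary sources. Apart from these sensors, the data and the unknown both consist of four real functions of one variable. Theorem \ref{thm:one} shows that the second circle cannot be omitted. These results assume nothing about what generates the wave, so they allow unknown cavities and inhomogeneities near the source. They contain the Helmholtz equation as a special case.

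The second stage concerns the source. It is observed in \cite{CGZ} that $S$ and $-S$ produce the same multi-frequency phaseless data on a circle. Theorem \ref{thm:source} describes all the ambiguities of these data for complex sources with nonzero mean. Nontrivial ones exist, and they come precisely from the complex frequencies at which the source does not radiate. This is an analogue of zero flipping in one-dimensional Fourier phase retrieval \cite{Akutowicz, Walther}.

Several classical ideas enter the proofs: Watson's uniqueness theorem in wide sectors \cite{Watson}, the symmetry operators of separable coordinates \cite{Miller}, Ince's theorem on Mathieu's equation \cite{Ince}, and the compactness of Hankel operators with smooth symbols \cite{BS}. Our results are two-dimensional. Unlike \cite{CGZ}, we do not obtain an explicit retrieval formula, and the stability constant and the number of extra sensors come from a compactness argument.

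Section \ref{sec:pre} sets up the problems. Uniqueness and stability of the phase retrieval are proved in Sections \ref{sec:unique} and \ref{sec:stability}, and the source is treated in Section \ref{sec:source}.

\section{Preliminaries}\label{sec:pre}

We first formulate the two problems and then collect some standard properties of outgoing waves.

\subsection{Model problem}

We identify $x\in\mathbb{R}^2$ with $z=r\ee^{\ii\theta}$ and write $\omega=(\cos\theta,\sin\theta)$, $\Gamma_r=\{|x|=r\}$ and $\Omega_r=\{|x|>r\}$. Fix $R_0>0$. A \emph{source} is a complex-valued function $S\in L^2(\mathbb{R}^2)$ that vanishes in $\Omega_{R_0}$. For $k>0$, the solution of $\Delta^2u-k^4u=S$ satisfying
\begin{equation}\label{eq:rad}
\partial_ru-\ii ku=o(r^{-1/2}),\qquad \partial_r\Delta u-\ii k\Delta u=o(r^{-1/2})
\end{equation}
uniformly as $r\to\infty$ is
\begin{equation}\label{eq:u}
u(x,k)=\frac{1}{4\pi k^2}\int\big(K_0(-\ii k|x-y|)-K_0(k|x-y|)\big)S(y)\,\dd y.
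\end{equation}
Here $I_n$ and $K_n$ denote the modified Bessel functions, and $K_n(-\ii t)$ is a constant multiple of the Hankel function $H_n^{(1)}(t)$. We refer to \cite{DLMF} for their properties.

More generally, a \emph{wave} in $\Omega_{R_0}$ is any solution of $\Delta^2u=k^4u$ in $\Omega_{R_0}$ that satisfies \eqref{eq:rad}. Waves are real analytic. As in \cite{CGZ}, the symbol $\square$ stands for the identity $\mathcal I$ or the Laplacian $\Delta$.

\begin{problem}[Phase retrieval]\label{pro:phase}
For one fixed $k$, determine a wave $u$, up to a unimodular constant, from measurements of $|\square u|$.
\end{problem}

\begin{problem}[Phaseless multi-frequency inverse source problem]\label{pro:source}
Given $R>R_0$ and a set $\mathbb{K}$ of wave numbers, find all sources with prescribed data
$$
\{|u(x,k)|,\ |\Delta u(x,k)|:\ x\in\Gamma_R,\ k\in\mathbb{K}\}.
$$
\end{problem}

\subsection{Propagating and evanescent parts}

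Every wave splits as $u=u_H+u_M$, where (see \cite{CGYZ} or \cite[Lemma 2.4]{CX})
\begin{equation}\label{eq:series}
\begin{aligned}
u_H&=\tfrac12(u-k^{-2}\Delta u)=\sum_{n\in\mathbb{Z}}a_nH_n^{(1)}(kr)\ee^{\ii n\theta},\\
u_M&=\tfrac12(u+k^{-2}\Delta u)=\sum_{n\in\mathbb{Z}}b_nK_n(kr)\ee^{\ii n\theta}.
\end{aligned}
\end{equation}
For $Z_n=H_n^{(1)}$ and $Z_n=K_n$, the function $|Z_n|$ is positive and decreasing on $(0,\infty)$. The power series of $Z_n$ gives, for fixed $\rho>0$ and locally uniformly in $\Re r>0$,
\begin{equation}\label{eq:ratio}
\frac{Z_n(kr)}{Z_n(k\rho)}=\Big(\frac{\rho}{r}\Big)^{|n|}\Big(1+O\Big(\frac1{1+|n|}\Big)\Big).
\end{equation}

We call $u_H$ a \emph{$\mu$-wave} with $\mu=-\ii k$, and $u_M$ a $\mu$-wave with $\mu=k$. A $\mu$-wave $f$ solves $\Delta f=\mu^2f$. Applying $\mu^2-\Delta$ to a cut-off of $f$, we obtain $\varphi\in C_c^\infty(\mathbb{R}^2)$ such that
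\begin{equation}\label{eq:potential}
f(x)=\int K_0(\mu|x-y|)\varphi(y)\,\dd y\qquad\text{for large }|x|.
\end{equation}
Recall that $K_0(t)=\sqrt{\pi/(2t)}\,\ee^{-t}(1+O(1/t))$ as $t\to\infty$ in any sector $|\arg t|\le 3\pi/2-\delta$. Thus
\begin{equation}\label{eq:far}
f(r\omega)=\sqrt{\frac{\pi}{2\mu r}}\,\ee^{-\mu r}\big(f^\infty(\theta)+O(1/r)\big),\qquad f^\infty(\theta)=\int \ee^{\mu\omega\cdot y}\varphi(y)\,\dd y.
\end{equation}
The far-field pattern $f^\infty$ is real analytic, and it determines $f$ by \eqref{eq:series}. Put $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$. Integration by parts shows that $\partial f$, $\bar\partial f$ and $\partial_\theta f$ are again $\mu$-waves, with far-field patterns
\begin{equation}\label{eq:rules}
-\tfrac{\mu}{2}\ee^{-\ii\theta}f^\infty,\qquad-\tfrac{\mu}{2}\ee^{\ii\theta}f^\infty,\qquad (f^\infty)'.
\end{equation}
It also follows from \eqref{eq:far} that $\bar u$ is a wave only when $u_H=0$.

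\begin{definition}\label{def:regular}
A wave $u$ is \emph{evanescent} if $u_H=0$. It is a \emph{multipole} if, in polar coordinates $(\varrho,\vartheta)$ about some point and for large $\varrho$,
\begin{equation}\label{eq:multipole}
u=Z(\varrho)Y(\vartheta),\quad Z=c_1H_n^{(1)}(k\varrho)+c_2K_n(k\varrho),\quad Y=y_+\ee^{\ii n\vartheta}+y_-\ee^{-\ii n\vartheta},
\end{equation}
with an integer $n\ge1$ and constants $c_1,c_2,y_\pm\in\mathbb{C}$. All other waves are called \emph{regular}.
\end{definition}

For example, the wave of a nonnegative source is regular whenever $u_H\ne0$. Indeed, $u_M^\infty$ is then negative for every choice of the origin, whereas $Y$ has mean zero.

\section{Phase retrieval without auxiliary sources}\label{sec:unique}

In this section we find all pairs of waves with the same modulus. The first lemma separates the terms of $|u_H+u_M|^2$.

\begin{lemma}\label{lem:split}
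If two waves satisfy $|u|=|v|$ in $\Omega_{R_0}$, then
$$
|u_H|=|v_H|,\qquad u_H\overline{u_M}=v_H\overline{v_M},\qquad |u_M|=|v_M|.
$$
\end{lemma}

\begin{proof}
Let $\Sigma=\{r\in\mathbb{C}:|\arg(r-R_1)|\le3\pi/4\}$ with $R_1$ large. We use the following form of Watson's theorem: a bounded holomorphic function $p$ on $\Sigma$ that decays exponentially along an interior ray from $R_1$ is zero. To see this, put $P(s)=p(R_1+s^{3/2})$ for $\Re s\ge0$. For every $t>0$, the function $\ee^{ts}P(s)$ is of exponential type, and it is bounded on the imaginary axis and on an interior ray. The Phragm\'en--Lindel\"of principle, applied first in the two resulting sectors and then in the half-plane, gives $|\ee^{ts}P(s)|\le\sup|P|$. Letting $t\to\infty$ yields $P=0$.

Fix $\omega$. For $y$ in a bounded set, $|r\omega-y|$ continues holomorphically to $r\in\Sigma$ as
$$
r\big(1-2\omega\cdot y/r+|y|^2/r^2\big)^{1/2}=r+O(1),
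$$
with argument in $[-7\pi/8,7\pi/8]$. By \eqref{eq:potential} and the asymptotics of $K_0$, for each $\mu$-wave $f$ the function $\ee^{\mu r}f(r\omega)$ has a bounded holomorphic extension to $\Sigma$. So does its complex conjugate, because $\Sigma$ is symmetric. The identity $|u|^2-|v|^2=0$ therefore continues to
$$
p_0+\ee^{(\ii-1)kr}p_1+\ee^{(-\ii-1)kr}p_2+\ee^{-2kr}p_3=0\qquad\text{on }\Sigma,
$$
with bounded holomorphic $p_j$. For real $r$, the four terms are $|u_H|^2-|v_H|^2$, $u_H\overline{u_M}-v_H\overline{v_M}$, the conjugate of the latter, and $|u_M|^2-|v_M|^2$.

The function $p_0$ decays exponentially on the real axis, so $p_0=0$. Next,
$$
p_1=-\ee^{-2\ii kr}p_2-\ee^{-(1+\ii)kr}p_3
$$
decays exponentially on the ray $\arg(r-R_1)=-\pi/4$, so $p_1=0$. Hence $p_2=0$ and $p_3=0$. The three identities extend to $\Omega_{R_0}$ by analyticity.
\end{proof}

We next treat the two second-order equations. An ambiguity forces a separation of variables, and the behavior at infinity forces the coordinates to be polar. We need Ince's theorem (\cite{Ince}, \cite[\S28.5(i)]{DLMF}): for real $a$ and real $q\neq0$, Mathieu's equation $F''+(a-2q\cos2\theta)F=0$ does not have two linearly independent $2\pi$-periodic solutions.

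\begin{lemma}\label{lem:second}
Let $f$ and $g$ be $\mu$-waves with the same $\mu$ and with $|f|=|g|$. If $g$ is a constant multiple of neither $f$ nor $\bar f$, then in polar coordinates about some point
$$
f=K_n(\mu\varrho)Y(\vartheta),\qquad g=cK_n(\mu\varrho)\overline{Y(\vartheta)}
$$
for large $\varrho$, where $|c|=1$ and $n\ge1$ and $Y$ are as in \eqref{eq:multipole}.
\end{lemma}

\begin{proof}
The proof is divided into three steps.

Step 1: separation of variables. On a small disk where $f\ne0$, write $f=m\ee^{\ii(\alpha+\beta)}$ and $g=m\ee^{\ii(\alpha-\beta)}$ with real-valued analytic functions $m>0$, $\alpha$, $\beta$. By hypothesis and analyticity, neither $\alpha$ nor $\beta$ is constant. We pass to a smaller disk on which their gradients do not vanish. Since $\mu^2$ is real, the equations for $f$ and $g$ read
$$
\Delta m-m|\nabla(\alpha\pm\beta)|^2=\mu^2m,\qquad \nabla\cdot\big(m^2\nabla(\alpha\pm\beta)\big)=0.
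$$
The first pair gives $\nabla\alpha\cdot\nabla\beta=0$. So $(\alpha,\beta)$ are local orthogonal coordinates, in which the Euclidean metric is $h_1^2\dd\alpha^2+h_2^2\dd\beta^2$. The second pair becomes
$$
\partial_\alpha(m^2h_2/h_1)=0,\qquad\partial_\beta(m^2h_1/h_2)=0.
$$
Write $m^2h_1/h_2=\phi_1(\alpha)^2$ and $m^2h_2/h_1=\phi_2(\beta)^2$ with $\phi_j>0$. Then $m^2=\phi_1\phi_2$ and $h_1/\phi_1=h_2/\phi_2$.

Define $s,t$ by $\dd s=\phi_1\dd\alpha$ and $\dd t=\pm\phi_2\dd\beta$. The metric takes the form $\Lambda(\dd s^2+\dd t^2)$. For the right choice of sign, $z$ is a holomorphic function of $\tau=s+\ii t$, and $\Lambda=|z'|^2$. Moreover, $f=U(s)V(t)$ and $g=U(s)\overline{V(t)}$, where $U=\phi_1^{1/2}\ee^{\ii\alpha}$ and $V=\phi_2^{1/2}\ee^{\ii\beta}$. Therefore
$$
U''/U+V''/V=\mu^2\Lambda=U''/U+\overline{V}''/\overline{V}.
$$
It follows that $U''=\mu^2\Lambda_1(s)U$ and $V''=\mu^2\Lambda_2(t)V$ with real $\Lambda_j$ and $\Lambda=\Lambda_1+\Lambda_2$. Both $\psi=f$ and $\psi=g$ thus satisfy
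\begin{equation}\label{eq:sep}
(\partial_s^2-\partial_t^2)\psi=\mu^2(\Lambda_1-\Lambda_2)\psi.
\end{equation}

Step 2: a global equation. The function $z'''\overline{z'}=\partial_\tau^2\Lambda=\frac14(\Lambda_1''-\Lambda_2'')$ is real. Hence the holomorphic function $z'''/z'$ is a real constant $\gamma_2$, and
$$
z''=\gamma_2z+\gamma_1,\qquad (z')^2=\gamma_2z^2+2\gamma_1z+\gamma_0
$$
for some $\gamma_0,\gamma_1\in\mathbb{C}$. The three constants are not all zero, since $z'\neq0$. If $\gamma_2\ne0$, we move the origin so that $\gamma_1=0$. From $\partial_\tau(\Lambda_1-\Lambda_2)=\partial_{\bar\tau}\Lambda=z'\overline{z''}$ we get
$$
\Lambda_1-\Lambda_2=\gamma_2|z|^2+\bar\gamma_1z+\gamma_1\bar z+\text{const}.
$$
We insert this in \eqref{eq:sep}, together with
$$
\partial_s^2-\partial_t^2=2(\partial_\tau^2+\partial_{\bar\tau}^2),\qquad \partial_\tau^2=(z')^2\partial^2+z''\partial,\qquad\mu^2\psi=4\partial\bar\partial\psi.
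$$
Since $z\partial-\bar z\bar\partial=-\ii\partial_\theta$, the result is
\begin{equation}\label{eq:symmetry}
\big[-\gamma_2\partial_\theta^2+\gamma_1(1-2\ii\partial_\theta)\partial+\bar\gamma_1(1+2\ii\partial_\theta)\bar\partial+\gamma_0\partial^2+\bar\gamma_0\bar\partial^2\big]\psi=\kappa\psi
\end{equation}
with a real constant $\kappa$. This operator has polynomial coefficients. By analyticity, \eqref{eq:symmetry} holds in the whole exterior domain.

Step 3: the far field. By \eqref{eq:rules}, equation \eqref{eq:symmetry} turns into an ordinary differential equation with the two linearly independent analytic solutions $F=f^\infty$ and $F=g^\infty$. If $\gamma_1\neq0$, then $\gamma_2=0$, and this equation has order one with leading coefficient $\ii\mu(\gamma_1\ee^{-\ii\theta}-\bar\gamma_1\ee^{\ii\theta})\not\equiv0$. That is incompatible with two independent analytic solutions. So $\gamma_1=0$, and the equation is
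$$
-\gamma_2F''+\tfrac12\mu^2|\gamma_0|\cos(2\theta-\arg\gamma_0)F=\kappa F.
$$
If $\gamma_2=0$, then $\gamma_0\ne0$ and $F=0$, which is impossible. Hence $\gamma_2\ne0$, and Ince's theorem gives $\gamma_0=0$.

Periodicity now forces $F''=-n^2F$ with an integer $n\ge1$. Thus $f=K_n(\mu r)Y$ and $g=K_n(\mu r)Y_1$, where $Y$ and $Y_1$ have the form \eqref{eq:multipole} and $|Y|=|Y_1|$. They share the values of $|y_+|^2+|y_-|^2$ and $y_+\overline{y_-}$, and hence the unordered pair $\{|y_+|,|y_-|\}$. Conjugation interchanges these two moduli and preserves $y_+\overline{y_-}$. Therefore $Y_1$ is a unimodular multiple of $Y$ or of $\overline{Y}$. The first case is excluded by hypothesis.
\end{proof}

We can now give the complete list of ambiguities.

\begin{theorem}\label{thm:unique}
Let $u$ and $v$ be waves in $\Omega_{R_0}$ with the same wave number. Then $|u|=|v|$ on a set of positive Lebesgue measure if and only if one of the following holds for some constant $c$ with $|c|=1$:
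\begin{enumerate}
\item[(i)] $v=cu$;
\item[(ii)] $u$ is evanescent and $v=c\bar u$;
\item[(iii)] $u=Z(\varrho)Y(\vartheta)$ is a multipole and $v=cZ(\varrho)\overline{Y(\vartheta)}$ for large $\varrho$.
\end{enumerate}
In particular, a regular wave is determined up to a constant phase by its modulus on any nonempty open set.
\end{theorem}

\begin{proof}
The function $|u|^2-|v|^2$ is real analytic, so it vanishes on a set of positive measure exactly when it vanishes identically. This is clearly the case under (i)--(iii). For the converse we use Lemma \ref{lem:split} and distinguish two cases.

Case 1: $u_H=0$. Then $v_H=0$. Since $K_n(k\varrho)$ is real, Lemma \ref{lem:second} with $\mu=k$ gives (i) or (ii).

Case 2: $u_H\ne0$. Then $v_H$ is not a multiple of $\overline{u_H}$. The quotient $q=v_H/u_H$ is unimodular where it is defined, and the second identity of Lemma \ref{lem:split} gives $v_M=qu_M$. If $q$ is constant, we obtain (i). Otherwise Lemma \ref{lem:second} gives $u_H=K_n(-\ii k\varrho)Y$ and $q=c\overline Y/Y$. Where $Y\neq0$, write $u_M=\psi Y$, so that $v_M=c\psi\overline Y$. Both functions solve $\Delta f=k^2f$. Dividing these equations by $Y$ and $c\overline Y$ and subtracting, we find
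$$
\partial_\vartheta\psi\,\big(Y'/Y-\overline Y'/\overline Y\big)=0.
$$
The second factor equals $-q'/q\not\equiv0$, so $\partial_\vartheta\psi=0$. By analyticity, $u_M$ is a multiple of $Y$ on every large circle $\varrho=\text{const}$. The expansion \eqref{eq:series} about the new center gives $u_M=c_2K_n(k\varrho)Y$, which proves (iii).
\end{proof}

The theorem also settles the linearized problem, which we need in the next section.

\begin{corollary}\label{cor:linear}
Let $u$ be a regular wave, and let $w$ be a wave with $\Re(\bar uw)=0$ on a nonempty open set. Then $w$ is a constant multiple of $u$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:unique} to $u+w$ and $u-w$, whose moduli agree on that set. Their sum $2u$ would be evanescent in case (ii) and a multipole in case (iii). Hence $u-w=c(u+w)$, and $c\ne-1$ because $u\ne0$.
\end{proof}

\section{Stability of the phase retrieval}\label{sec:stability}

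We now consider Problem \ref{pro:phase} with noisy data on circles. Let $f_n(r)$ denote the $n$th Fourier coefficient of $\theta\mapsto f(r\omega)$, and set
$$
\|w\|_r^2=\sum_{n\in\mathbb{Z}}\big(|w_n(r)|^2+k^{-4}|(\Delta w)_n(r)|^2\big)=2\sum_{n\in\mathbb{Z}}\big(|(w_H)_n(r)|^2+|(w_M)_n(r)|^2\big).
$$
This is an $L^2$ norm of the phased data $(w,\Delta w)$ on $\Gamma_r$, and it is nonincreasing in $r$. The waves in $\Omega_r$ whose series \eqref{eq:series} satisfy $\|w\|_r<\infty$ form a Hilbert space $\XX_r$. By \eqref{eq:ratio}, the values of $w$ and $\Delta w$ on a compact subset of $\Omega_r$ are bounded by $C\|w\|_r$.

Let $u\in\XX_{R_0}$ and $r>R_0$, and let $g$ be one of $\square u$, $\overline{\square u}$. Then \eqref{eq:ratio} gives
\begin{equation}\label{eq:decay}
|g_n(r)|\le C(R_0/r)^{|n|}\|u\|_{R_0}.
\end{equation}
So the function
$$
T_rg(\zeta)=\sum_{n\in\mathbb{Z}}g_n(r)(r/\zeta)^n
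$$
is holomorphic for $R_0<|\zeta|<r^2/R_0$. It is the analytic continuation of the trace of $g$, in the sense that $T_rg(\bar z)=g(z)$ for $z\in\Gamma_r$. In particular, $T_r$ respects products. For two radii with
\begin{equation}\label{eq:radii}
R_0<R<R'<R^2/R_0,
\end{equation}
we introduce the determinant
$$
D[g]=\det\begin{bmatrix}T_R\bar g&T_Rg\\ T_{R'}\bar g&T_{R'}g\end{bmatrix},\qquad R_0<|\zeta|<R^2/R_0.
$$

\begin{definition}[Admissible radii]
A pair $(R,R')$ satisfying \eqref{eq:radii} is \emph{admissible} for $u$ if neither $D[u]$ nor $D[\Delta u]$ vanishes identically.
\end{definition}

The next lemma shows that this is a mild condition. For a regular wave, its hypothesis holds for all $R$ outside a discrete set.

\begin{lemma}\label{lem:admissible}
Let $u\in\XX_{R_0}$ with $u_H\ne0$, and suppose that neither $u$ nor $\Delta u$ vanishes identically on $\Gamma_R$. Then $(R,R')$ is admissible for all but finitely many $R'\in(R,R^2/R_0)$.
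\end{lemma}

\begin{proof}
Let $g=\square u$, and suppose that $D[g]\equiv0$ for infinitely many $R'$. For fixed $\zeta$, the determinant is analytic in $R'$ near the closed interval $[R,R^2/R_0]$, by \eqref{eq:ratio}. So it vanishes for all $R'$. Taking $R'=|z|$ and $\zeta=\bar z$, we get
$$
T_R\bar g(\bar z)\,g(z)=T_Rg(\bar z)\,\overline{g(z)},\qquad R<|z|<R^2/R_0.
$$
The meromorphic function $T_Rg/T_R\bar g$ is thus unimodular on an open set, hence constant. Then $\bar g$ is a multiple of the wave $g$. This is impossible, because $g_H$ is a nonzero multiple of $u_H$.
\end{proof}

The following estimate is the core of the stability proof. It controls a perturbation $w$ by the linearized data on the two circles, up to the weaker norm
$$
[w]_\rho^2=\sum_{n\in\mathbb{Z}}\frac{|w_n(\rho)|^2+|(\Delta w)_n(\rho)|^2}{(1+|n|)^2}.
$$

\begin{lemma}\label{lem:key}
Assume \eqref{eq:radii} and $R'<\rho<R^2/R_0$. Let $p\in\XX_{R_0}$ satisfy $\|p\|_{R_0}\le M$, and suppose that $|D[p]|$ and $|D[\Delta p]|$ are at least $\kappa>0$ on $|\zeta|=\rho$. Then for all $w\in\XX_{R_0}$,
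$$
\|w\|_\rho\le C\sum_{r\in\{R,R'\}}\ \sum_{\square\in\{\mathcal I,\Delta\}}\big\|\Re\big(\overline{\square p}\,\square w\big)\big\|_{L^2(\Gamma_r)}+C[w]_\rho,
$$
where $C$ depends only on $k$, $M$, $\kappa$ and the radii.
\end{lemma}

\begin{proof}
We regard functions of $\zeta=\rho\ee^{-\ii\theta}$ as functions of $\theta$. The $n$th Fourier coefficient of $T_rf$ is then $(r/\rho)^nf_n(r)$. Let $\|\cdot\|$ be the norm of $L^2(0,2\pi)$, and let $P$ be the projection onto the modes $n\ge0$. For $n\ge0$, let $e_n$ be the sum of the four numbers $|(\square w)_{\pm n}(\rho)|$.

Fix $r\in\{R,R'\}$, $f\in\{\square w,\overline{\square w}\}$ and $g\in\{\square p,\overline{\square p}\}$. Put $b=T_rg$ and $F=P(f|_{\Gamma_\rho})$. We claim that
\begin{equation}\label{eq:claim}
\|P(b\,T_rf)-bF\|\le C[w]_\rho.
\end{equation}
Let $\eta=R_0\rho/r^2<1$. By \eqref{eq:decay} and \eqref{eq:ratio}, we have for $n\ge0$
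\begin{align*}
&|b_n|\le C(R_0/\rho)^n,&&|b_{-n}|\le C\eta^n,\\
&|(T_rf)_n-F_n|\le\frac{Ce_n}{1+n},&&|(T_rf)_{-n}|\le C(\rho/r)^{2n}e_n.
\end{align*}
In particular, $b$ is bounded. Now decompose
$$
P(b\,T_rf)-bF=P\big(b(PT_rf-F)\big)+P\big(b(1-P)T_rf\big)-(1-P)(bF).
$$
The first term has norm at most $C[w]_\rho$. For $n\ge0$, the $n$th coefficient of the second term is bounded by
$$
C\sum_{m\ge1}(R_0/\rho)^{n+m}(\rho/r)^{2m}e_m=C(R_0/\rho)^n\sum_{m\ge1}\eta^me_m\le C(R_0/\rho)^n[w]_\rho.
$$
For $n\ge1$, the coefficient of index $-n$ of the third term is bounded by $C\sum_{m\ge0}\eta^{n+m}e_m\le C\eta^n[w]_\rho$. This proves \eqref{eq:claim}.

Now take $f=\square w$, $g=\square p$ and $h=\bar gf+g\bar f$. Then $T_rh=T_r\bar g\,T_rf+T_rg\,T_r\bar f$. Since $r<\rho$, we also have $\|PT_rh\|\le C\|h\|_{L^2(\Gamma_r)}$. Two applications of \eqref{eq:claim} give
$$
\big\|T_r\bar g\cdot P(f|_{\Gamma_\rho})+T_rg\cdot P(\bar f|_{\Gamma_\rho})\big\|\le C\|h\|_{L^2(\Gamma_r)}+C[w]_\rho,\qquad r=R,R'.
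$$
At each $\theta$, the two expressions on the left form a $2\times2$ linear system for $P(f|_{\Gamma_\rho})$ and $P(\bar f|_{\Gamma_\rho})$. Its entries are bounded and its determinant is $D[g]$. Cramer's rule therefore bounds the norms of both unknowns by a constant times the sum of the right-hand sides. Together they contain every Fourier coefficient of $f|_{\Gamma_\rho}$, up to conjugation. Summing over $\square$ finishes the proof.
\end{proof}

Let $\mathcal O$ be an open disk, however small, whose closure lies in $\Omega_{R'}$, and let $x_1,x_2,\dots$ be any dense sequence in $\mathcal O$. We measure the discrepancy between two sets of phaseless data by
$$
\mathcal{E}_N(u,v)=\sum_{r\in\{R,R'\}}\ \sum_{\square\in\{\mathcal I,\Delta\}}\big\||\square v|-|\square u|\big\|_{L^2(\Gamma_r)}+\max_{i\le N}\big||v(x_i)|-|u(x_i)|\big|.
$$

\begin{theorem}\label{thm:stability}
Let $\mathcal F\subset\XX_{R_0}$ be a compact set of regular waves for which $(R,R')$ is admissible. For every $M>0$ and $\rho>R'$ there exist $N\in\mathbb{N}$ and $C>0$ such that
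\begin{equation}\label{eq:stability}
\min_{|c|=1}\|v-cu\|_\rho\le C\,\mathcal{E}_N(u,v)
\end{equation}
for all $u\in\mathcal F$ and all $v\in\XX_{R_0}$ with $\|v\|_{R_0}\le M$.
\end{theorem}

\begin{proof}
Suppose not. Then there are $u_j\in\mathcal F$ and $v_j$ with $\|v_j\|_{R_0}\le M$ and
\begin{equation}\label{eq:contra}
\min_{|c|=1}\|v_j-cu_j\|_\rho>j\,\mathcal{E}_j(u_j,v_j).
\end{equation}
Along a subsequence, $u_j\to u\in\mathcal F$ and $v_j\rightharpoonup v$ in $\XX_{R_0}$. Inequality \eqref{eq:contra} persists when $\rho$ is decreased. So we may assume that $R'<\rho<R^2/R_0$, that $\overline{\mathcal O}\subset\Omega_\rho$, and that the holomorphic functions $D[u]$ and $D[\Delta u]$ have no zeros on $|\zeta|=\rho$.

The left side of \eqref{eq:contra} is bounded, so $\mathcal{E}_j(u_j,v_j)\to0$. Hence $|v|=|u|$ at every $x_i$, and thus in $\mathcal O$. By Theorem \ref{thm:unique}, $v$ is a unimodular multiple of $u$. Fix $x_*\in\mathcal O$ with $u(x_*)\ne0$. For large $j$, multiply $v_j$ by a unimodular constant so that $\overline{u_j(x_*)}v_j(x_*)>0$. Then $v_j\rightharpoonup u$, and \eqref{eq:contra} is unchanged. Set
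$$
p_j=\frac{u_j+v_j}{2},\qquad t_j=\|v_j-u_j\|_\rho>0,\qquad w_j=\frac{v_j-u_j}{t_j}.
$$
Linearizing at the midpoint leaves no remainder:
$$
2\Re\big(\overline{\square p_j}\,\square w_j\big)=\frac{|\square v_j|^2-|\square u_j|^2}{t_j}.
$$
By \eqref{eq:contra}, this expression is $O(1/j)$ in $L^2(\Gamma_R)$ and in $L^2(\Gamma_{R'})$. For $\square=\mathcal I$ it is also $O(1/j)$ at $x_1,\dots,x_j$.

Since $p_j\rightharpoonup u$ in $\XX_{R_0}$, the bound \eqref{eq:decay} and dominated convergence show that $D[\square p_j]\to D[\square u]$ uniformly on $|\zeta|=\rho$. So Lemma \ref{lem:key} applies to $p_j$ for large $j$ with a fixed constant, and it gives
$$
1=\|w_j\|_\rho\le C/j+C[w_j]_\rho.
$$
Along a further subsequence, $w_j\rightharpoonup w$ in $\XX_\rho$. Then $[w_j-w]_\rho\to0$, and so $w\ne0$.

On the other hand, $\Re(\bar uw)=0$ at every $x_i$, and thus in $\mathcal O$. By Corollary \ref{cor:linear}, applied in $\Omega_\rho$, $w$ is a multiple of $u$. The normalization of $v_j$ gives $\Im(\bar uw)(x_*)=0$ as well, so $w(x_*)=0$. Therefore $w=0$, a contradiction.
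\end{proof}

The wave $v$ in \eqref{eq:stability} need not be close to $u$. If the data of $u$ are known with error $\varepsilon$, then every wave of norm at most $M$ that fits them with error $\varepsilon$ lies within $2C\varepsilon$ of a unimodular multiple of $u$. For a wave \eqref{eq:u} we have $4\pi k^2u_H^\infty(\theta)=\widehat S(k\omega)$, where $\widehat S(\xi)=\int\ee^{-\ii\xi\cdot y}S(y)\,\dd y$. So the values of $\widehat S$ on $|\xi|=k$, from which the Fourier method builds the source, are obtained with error $O(\varepsilon)$, up to one phase factor for each frequency.

We close this section by showing that two is the least possible number of circles.

\begin{theorem}\label{thm:one}
Let $0\ne u\in\XX_{R_0}$. For every real trigonometric polynomial $\phi$ there is $v\in\XX_{R_0}$ with $v=\ee^{\ii\phi}u$ and $\Delta v=\ee^{\ii\phi}\Delta u$ on $\Gamma_R$. Moreover, if $M>\|u\|_{R_0}$ and the terms on $\Gamma_{R'}$ are deleted from $\mathcal E_N$, then \eqref{eq:stability} fails at $u$ for every $N$ and $C$.
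\end{theorem}

\begin{proof}
By \eqref{eq:ratio}, the traces $(w,\Delta w)|_{\Gamma_R}$ identify $\XX_{R_0}$ with the space of pairs of functions $f$ such that $\sum(R/R_0)^{2|n|}|f_n|^2<\infty$. Multiplication of both traces by $\phi$ therefore defines a bounded operator $L_\phi$ on $\XX_{R_0}$. The wave $v_\varepsilon=\exp(\ii\varepsilon L_\phi)u$ has the traces $\ee^{\ii\varepsilon\phi}\square u$, which proves the first claim.

Given $N$, choose $\phi\ne0$ with mean zero such that $L_\phi u$ vanishes at $x_1,\dots,x_N$. This is possible because these are finitely many linear conditions on $\phi$. The discrepancy between the data of $u$ and $v_\varepsilon$ is then $O(\varepsilon^2)$. The traces of $u$ are analytic and not both zero, and $\phi$ is not constant, so $L_\phi u\notin\mathbb{C}u$. Hence the distance from $v_\varepsilon$ to $\mathbb{C}u$ in $\XX_\rho$ is at least a positive constant times $\varepsilon$ for small $\varepsilon>0$.
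\end{proof}

\section{Determination of the source}\label{sec:source}

By Theorem \ref{thm:one}, a single circle leaves infinitely many degrees of freedom at each frequency. We now show that nearly all of them disappear when the source does not depend on $k$. Throughout this section, $\mathbb{K}\subset(0,\infty)$ either has an accumulation point in $(0,\infty)$ or contains
$$
\mathbb{K}_\infty=\{\pi|l|/a:\ l\in\mathbb{Z}^2\setminus\{0\}\}
$$
for some $a>0$. The latter is the set of wave numbers used by the Fourier method in \cite{CGZ}, without truncation.

For two sources $S_1,S_2$ and $x\in\Gamma_R$, put
$$
E_j(x,k)=\int K_0(k|x-y|)S_j(y)\,\dd y,\qquad G_j(x,k)=\int I_0(k|x-y|)S_j(y)\,\dd y.
$$
We suppress $x$ when it is fixed. By \eqref{eq:u}, the data of Problem \ref{pro:source} are equivalent to the moduli of
$$
V_j(k)=E_j(-\ii k)+\sigma E_j(k),\qquad\sigma=\pm1.
$$
We write $f^*(k)=\overline{f(\bar k)}$ and, for even meromorphic $f$, $\tilde f(k)=f(\ii k)$. On even functions these two operations commute.

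\begin{lemma}\label{lem:point}
Suppose that $\int S_1\ne0$ and that $S_1$ and $S_2$ have the same data. Then for each $x\in\Gamma_R$ the meromorphic function $Q=G_2/G_1$ satisfies $\tilde Q=Q$ and $QQ^*=1$, and $E_2=QE_1$.
\end{lemma}

\begin{proof}
Fix $\sigma$. The function $h=V_1V_1^*-V_2V_2^*$ is holomorphic for $\Re k>0$, of exponential type for $\Re k\ge1$, and zero on $\mathbb{K}$. We first show that $h=0$. Only the case $\mathbb{K}\supset\mathbb{K}_\infty$ needs an argument. For large $C$, the function $\ee^{-Ck}h(k)$ with $k=1+s^{2/3}$ is bounded for $\Re s>0$. If $h\neq0$, the Blaschke condition gives $\sum_{k\in\mathbb{K}_\infty}k^{-3/2}<\infty$. But the numbers $|l|$ with $l_1\ge1$ and $0\le l_2\le\sqrt{l_1}$ are distinct, and the sum of $|l|^{-3/2}$ over them diverges. So $h=0$.

Since $K_0(t)+I_0(t)\log t$ is even and entire, $E_j=-G_j\log k+C_j$ with $C_j$ even and entire. Thus $V_j=-A_j\log k+B_j$, where
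$$
A_j=\tilde G_j+\sigma G_j,\qquad B_j=\tfrac{\ii\pi}{2}\tilde G_j+\tilde C_j+\sigma C_j.
$$
We use the following consequence of the Phragm\'en--Lindel\"of principle in the four quadrants and of Liouville's theorem:
\begin{quote}
$(\ast)$ If $g$ is even, entire and of exponential type, $\tilde g=\pm g$, and $\tilde g(k)\to0$ as $k\to+\infty$, then $g=0$.
\end{quote}
We have $\tilde G_j(k)=\int J_0(k|x-y|)S_j(y)\,\dd y\to0$ as $k\to+\infty$, and $G_1(0)=\int S_1\ne0$. So $(\ast)$ shows that $A_1\not\equiv0$.

Continuing the identity $h=0$ around the origin replaces $\log k$ by $\log k+2\pi\ii m$, for any $m\in\mathbb{Z}$. Therefore
$$
(A_1\ell-B_1)(A_1^*\ell-B_1^*)=(A_2\ell-B_2)(A_2^*\ell-B_2^*)
$$
as polynomials in $\ell$ over the field of meromorphic functions. Hence $A_2A_2^*=A_1A_1^*\not\equiv0$, and the roots $W_j=B_j/A_j$ satisfy $W_2=W_1$ or $W_2=W_1^*$. Since $\tilde A_j=\sigma A_j$, we have
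\begin{equation}\label{eq:W}
W_j-\tilde W_j=\frac{\ii\pi}{2}\,\frac{\tilde G_j-\sigma G_j}{\tilde G_j+\sigma G_j}.
\end{equation}
If $W_2=W_1^*$, then \eqref{eq:W} reduces to $\tilde G_2\tilde G_1^*=G_2G_1^*$. By $(\ast)$ this gives $G_2G_1^*=0$, which contradicts $A_1A_2\not\equiv0$. So $W_2=W_1$ for both signs $\sigma$.

Now \eqref{eq:W} gives $\tilde G_2/G_2=\tilde G_1/G_1$, that is, $\tilde Q=Q$. It follows that $A_2=QA_1$ and $B_2=QB_1$. Hence $QQ^*=1$, and $V_2=QV_1$ for both signs. Subtracting these two identities yields $E_2=QE_1$.
\end{proof}

The factor $Q$ could still vary from one receiver to another. The low-frequency limit rules this out.

\begin{lemma}\label{lem:indep}
Under the assumptions of Lemma \ref{lem:point}, $Q$ does not depend on $x\in\Gamma_R$.
\end{lemma}

\begin{proof}
Since $G_1(x,0)=\int S_1\ne0$ and $\tilde Q=Q$, we have $Q=\sum_{m\ge0}q_m(\theta)k^{4m}$ for small $k$, uniformly in $\theta$. Suppose that $q_m$ is the first nonconstant coefficient, and put $\Pi(k)=\sum_{j<m}q_jk^{4j}$. As $k\to0^+$,
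\begin{equation}\label{eq:low}
G_2-\Pi G_1=k^{4m}\Big(q_m(\theta)\int S_1+O(k^2)\Big),\qquad E_2-\Pi E_1=O\big(k^{4m}|\log k|\big).
\end{equation}
By Graf's addition theorem, the $n$th Fourier coefficients of $E_j$ and $G_j$ on $\Gamma_R$ are $K_n(kR)s_{j,n}(k)$ and $(-1)^nI_n(kR)s_{j,n}(k)$, where
\begin{equation}\label{eq:moments}
s_{j,n}(k)=\int I_n(k|y|)\ee^{-\ii n\arg y}S_j(y)\,\dd y.
\end{equation}
For $n\ne0$ we have $I_n(kR)/K_n(kR)=O(k^2)$. By the second relation in \eqref{eq:low}, the $n$th coefficient of $G_2-\Pi G_1$ is then $O(k^{4m+2}|\log k|)$. By the first, the $n$th coefficient of $q_m$ is zero. So $q_m$ is constant, a contradiction.
\end{proof}

We are now ready to solve Problem \ref{pro:source}.

\begin{theorem}\label{thm:source}
Let $S_1$ be a source with $\int S_1\ne0$.
\begin{enumerate}
\item[(i)] A source $S_2$ has the same data as $S_1$ if and only if
\begin{equation}\label{eq:flip}
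\widehat{S_2}(\xi)=q(|\xi|^4)\,\widehat{S_1}(\xi),\qquad\xi\in\mathbb{R}^2,
\end{equation}
for a meromorphic function $q$ on $\mathbb{C}$ with $|q|=1$ on $\mathbb{R}$.
\item[(ii)] The data determine $S_1$ among all sources, up to a unimodular constant, if and only if $S_1$ is not of the form $(\Delta^2-\lambda)f$ with $\lambda\in\mathbb{C}\setminus\mathbb{R}$ and a compactly supported $f\in H^4(\mathbb{R}^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the data agree. By Lemmas \ref{lem:point} and \ref{lem:indep}, $Q(k)=q(k^4)$ for a meromorphic $q$ with $qq^*=1$, and $s_{2,n}(k)=q(k^4)s_{1,n}(k)$ for all $n$. The numbers \eqref{eq:moments} are the Fourier coefficients of $\theta\mapsto\int\ee^{k\omega\cdot y}S_j(y)\,\dd y$. Thus
\begin{equation}\label{eq:laplace}
\int\ee^{k\omega\cdot y}S_2(y)\,\dd y=q(k^4)\int\ee^{k\omega\cdot y}S_1(y)\,\dd y
\end{equation}
for all $\omega$, as meromorphic functions of $k$. For imaginary $k$ this is \eqref{eq:flip}.

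Conversely, \eqref{eq:flip} implies \eqref{eq:laplace} by analytic continuation. Passing from $S_1$ to $S_2$ then multiplies the far-field patterns of both $u_H$ and $u_M$ by $q(k^4)$. So it multiplies $u$ in $\Omega_{R_0}$ by this unimodular number, and the data agree.

(ii) Let $S_1=(\Delta^2-\lambda)f$ as in the statement. Then $f$ is analytic in $\Omega_{R_0}$, so it vanishes there. The source $S_2=(\Delta^2-\bar\lambda)f$ satisfies \eqref{eq:flip} with $q(t)=(t-\bar\lambda)/(t-\lambda)$, and it is not a multiple of $S_1$.

Conversely, suppose that some $S_2$ with the same data is not a unimodular multiple of $S_1$, so that $q$ is not constant. If $q$ had no poles, it would have no zeros either. Then $Q=G_2/G_1$ would be an even, zero-free entire function of exponential type, hence constant. So $q$ has a pole $\lambda$, which is not real. It follows that $s_{1,n}(\nu)=0$ for all $n$ and all $\nu$ with $\nu^4=\lambda$. Choose two such roots with $\nu_2^2=-\nu_1^2$ and $\Re\nu_1,\Re\nu_2>0$. The function $f=(\Delta^2-\lambda)^{-1}S_1\in H^4(\mathbb{R}^2)$ is given by
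$$
f(x)=\frac1{4\pi\nu_1^2}\int\big(K_0(\nu_2|x-y|)-K_0(\nu_1|x-y|)\big)S_1(y)\,\dd y.
$$
By Graf's theorem, in $\Omega_{R_0}$ the two potentials equal $\sum_nK_n(\nu_jr)s_{1,n}(\nu_j)\ee^{\ii n\theta}=0$. Hence $f$ has compact support.
\end{proof}

The assumption on the mean cannot simply be dropped, since the sources $f(r)\ee^{\pm\ii\theta}$ have the same data. If $S_1$ and $S_2$ are both real, then $Q=Q^*$, so $q=\pm1$ and only the sign ambiguity noted in \cite{CGZ} remains.

We end with a geometric condition that excludes every nontrivial ambiguity among complex sources. The argument adapts Bl{\aa}sten's proof that nonradiating sources vanish at corners \cite{Blasten}.

\begin{corollary}
Let $S$ be a source with $\int S\ne0$. Suppose that $S$ is supported in a closed sector of opening less than $\pi$ and has a nonzero limit at the vertex from within the sector. Then the data of Problem \ref{pro:source} determine $S$ up to a unimodular constant.
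\end{corollary}

\begin{proof}
Use a complex coordinate $z$ in which the sector is $|\arg z|\le\beta$ with $0<\beta<\pi/2$, and let $s_0\ne0$ be the limit. Suppose that $S=(\Delta^2-\lambda)f$ with $f$ compactly supported, and let $\nu^4=\lambda$. The function $e_t=\exp(-tz-\nu^2\bar z/(4t))$ solves $\Delta e_t=\nu^2e_t$, so $\int Se_t=0$ for all $t>0$. However, rescaling gives
$$
\lim_{t\to\infty}t^2\int Se_t=s_0\int_{-\beta}^{\beta}\ee^{-2\ii\theta}\,\dd\theta=s_0\sin2\beta\ne0.
$$
The claim now follows from Theorem \ref{thm:source}(ii).
\end{proof}

\end{document}
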